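# A Short Direct Proof of the Optimal Cooperative Controller Formula for Dynamically Decoupled Systems with Output Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stable, dynamically decoupled linear agents that are driven by independent noises, share noisy measurements along a transitively closed directed acyclic graph, and minimize a common $\mathcal H_2$ cost. Under standard Riccati assumptions, Kashyap and Lessard obtained a state-space formula for the optimal rational controller by transforming an earlier solution of Kim and Lall. We give a short proof of this formula under the same assumptions, without using any previous solution of a decentralized problem. When only one agent is disturbed, completing a square gives a lower bound on the cost. The formula attains all of these bounds at once, because each agent's controller contains the Kalman filters of its ancestors.

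## 1 Introduction

In many multi-agent systems, the agents have no physical effect on one another and are linked only by a shared goal and a communication network. Vehicles holding a formation are a typical case: each has its own actuators, sensors, and disturbances, but performance depends on their relative positions.

We model the network by a directed acyclic graph (DAG) with $N$ nodes. The agent at node $i$ has state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{m_i}$, and measurement $y_i\in\mathbb R^{p_i}$, related by

$$
\dot x_i=A_{ii}x_i+B_{1_{ii}}w_i+B_{2_{ii}}u_i,\qquad y_i=C_{2_{ii}}x_i+D_{21_{ii}}w_i. \tag{1}
$$

The $w_i$ are independent standard white noises. With the agents' signals stacked into $x,u,y,w$, the common cost is

$$
\mathcal J=\lim_{T\to\infty}\frac1T\,\mathbf E\int_0^T\|z(t)\|^2\,dt,\qquad z=C_1x+D_{12}u. \tag{2}
$$

This differs from the classical linear quadratic Gaussian (LQG) problem because $u_i$ may depend only on the measurements of agent $i$ and its ancestors. In the graph with paths $1\to2\to4$ and $1\to3\to4$, for instance, agent 2 sees $y_1,y_2$, agent 3 sees $y_1,y_3$, and only agent 4 sees everything.

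**Contributions.** We give a new proof of the main theorem of Kashyap and Lessard [5, Thm. 4], which realizes the optimal rational controller for stable agents under standard Riccati assumptions. The formula is theirs. Our proof rests on two observations.

1. If only $w_i$ acts, every admissible controller leaves the non-descendants of $i$ at rest. The classical LQG argument then shows that no response is better than $u=F_i\hat x$, where $F_i$ is the regulator gain of the descendants and $\hat x$ is the Kalman estimate.
2. In the formula of [5], each agent runs a copy of each ancestor's Kalman filter. The controller therefore splits into $N$ regulators, one for each noise source, and gives the response $u=F_i\hat x$ for every $i$.

Beyond basic linear systems theory, we need only the existence of stabilizing Riccati solutions and the Lyapunov equation for a covariance.

**Literature review.** Linear controllers need not be optimal in decentralized LQG problems [16]. Partial nestedness restores their optimality [4], and quadratic invariance makes the search over linear controllers convex [12]. The present problem has both properties. It was solved by Kim, Lall, and Ryoo [9] and by Kim and Lall [8]. Related output-feedback results cover chains [15] and multitrees [11].

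The proof in [5] takes optimality from [8, Cor. 14], which expresses the controller through a product and an inverse of transfer matrices. It introduces an auxiliary realization, justifies it by the Woodbury identity and a sparsity argument, and assembles a realization of order $(2N+1)n$, where $n=\sum_i n_i$. Three similarity transformations and two eliminations of uncontrollable states then give the formula.

Kashyap and Lessard later allowed processing delays [6, 7]. The proof in [6] passes to a Youla parameter, solves $N$ model-matching problems, and converts the solutions back into a controller by steps similar to those of [5]. The treatment in [7] also builds on a Youla-type parameterization. Our argument works with the controller itself. It has no parameterization to undo and no states to eliminate, and it includes the proof of optimality.

The individual techniques are known. Separating the $\mathcal H_2$ cost by noise source is central to [8, 9, 14], and a related decomposition is used in [10]. Completion of squares followed by orthogonal projection is the textbook route to the separation principle [3]. Afshari and Mahajan used it to give elementary proofs for other decentralized architectures [1, 2]. Decoupling a controller by inverting the adjacency matrix is due to Shah and Parrilo in the state-feedback case [13], and the resulting coordinates also appear in [5, 6]. What we add is the direct verification that combines these ideas.

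Section 2 fixes notation and assumptions, and Section 3 states the results. Sections 4 and 5 record what the proof says about the controller's states and implementation, and Section 6 concludes. The complete proof occupies Appendices A and B.

## 2 Preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$, and let $n,m,p$ be the dimensions of $x,u,y$. Following [5], $\bar i$ and $\underline i$ are the sets of ancestors and descendants of $i$, both including $i$. Sets used as subscripts select blocks, and a colon selects all blocks. For $\alpha\subseteq[N]$, the matrix $E_{n_\alpha}$ consists of the block columns of $I_n$ indexed by $\alpha$, and $E_{m_\alpha}$, $E_{p_\alpha}$ are defined likewise. If $\xi_k\in\mathbb R^n$, its $l$-th block is $\xi_{k,l}\in\mathbb R^{n_l}$. The vector of $N$ ones is $1_N$, and

$$
\left[\begin{array}{c|c}A&B\\\hline C&D\end{array}\right]=D+C(sI-A)^{-1}B .
$$

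All systems start from rest unless we say otherwise.

We use two standard facts about Hurwitz matrices [3, 17]. First, if $M$ is Hurwitz and $\dot v=Mv+Hw$ with $w$ standard white noise, then the covariance of $v$ converges to the unique solution of the Lyapunov equation $M\Sigma+\Sigma M^{\mathsf T}+HH^{\mathsf T}=0$. The squared $\mathcal H_2$ norm of $w\mapsto Cv$ is then $\operatorname{tr}(C\Sigma C^{\mathsf T})$. Second, if $M_1$ and $M_2$ are Hurwitz, then $M_1Z+ZM_2^{\mathsf T}=0$ implies $Z=0$.

**Problem statement.** Stacking (1) gives the map $(w,u)\mapsto(z,y)$,

$$
\begin{bmatrix}\mathcal U&\mathcal V\\ \mathcal W&\mathcal G\end{bmatrix}
=\left[\begin{array}{c|cc}A&B_1&B_2\\\hline C_1&0&D_{12}\\ C_2&D_{21}&0\end{array}\right].
$$

Let $S\in\{0,1\}^{N\times N}$ have $S_{kj}=1$ exactly when agent $k$ sees $y_j$. The problem posed in [5] is the following, over proper real-rational $\mathcal K$:

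$$
\begin{aligned}
\text{minimize}\quad&\mathcal J(\mathcal K)=\|\mathcal U+\mathcal V\mathcal K(I-\mathcal G\mathcal K)^{-1}\mathcal W\|_2^2\\
\text{subject to}\quad&\mathcal K\text{ stabilizes }\mathcal G,\qquad \mathcal K_{kj}=0\text{ whenever }S_{kj}=0 .
\end{aligned}\tag{3}
$$

Stabilization is internal: some realization of $\mathcal K$ makes the closed-loop state matrix Hurwitz.

**Assumption 1 (Information sharing structure).** The graph is a transitively closed DAG, labeled in topological order, and each agent sees its own measurement. Thus $S_{kj}=1$ if and only if $j\in\bar k$, the matrix $S$ is lower triangular with unit diagonal, and $l\in\bar k$ implies $\bar l\subseteq\bar k$.

**Riccati assumptions.** For a quadruple $(A,B,C,D)$, these are the following conditions.

- R1. $C^{\mathsf T}D=0$ and $D^{\mathsf T}D\succ0$.
- R2. The pair $(A,B)$ is stabilizable.
- R3. $\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}$ has trivial kernel for every $s$ on the imaginary axis.

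They guarantee [17, Ch. 13] a unique symmetric $X$ such that

$$
A^{\mathsf T}X+XA+C^{\mathsf T}C=F^{\mathsf T}D^{\mathsf T}DF,\qquad F=-(D^{\mathsf T}D)^{-1}B^{\mathsf T}X, \tag{4}
$$

and $A+BF$ is Hurwitz. We write $(X,F)=\operatorname{Ric}(A,B,C,D)$.

**Assumption 2 (System assumptions).**

- 2.1. $A,B_1,B_2,C_2,D_{21}$ are block diagonal, as in (1). No sparsity is required of $C_1$ or $D_{12}$.
- 2.2. Every $A_{ii}$ is Hurwitz.
- 2.3. R1–R3 hold for $(A,B_2,C_1,D_{12})$ and for each $(A_{ii}^{\mathsf T},C_{2_{ii}}^{\mathsf T},B_{1_{ii}}^{\mathsf T},D_{21_{ii}}^{\mathsf T})$.

By R1, the closed-loop feedthrough $D_{12}\mathcal K(\infty)D_{21}$ vanishes only if $\mathcal K(\infty)=0$. Hence only strictly proper controllers can have finite cost. We call $\mathcal K$ *admissible* if it is strictly proper and satisfies the constraints in (3).

## 3 Main Results

For each agent, define

$$
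\begin{aligned}
(X^i,F^i)&=\operatorname{Ric}\big(A_{\underline i\,\underline i},B_{2_{\underline i\,\underline i}},C_{1_{:\underline i}},D_{12_{:\underline i}}\big),\\
(Y^i,(L^i)^{\mathsf T})&=\operatorname{Ric}\big(A_{ii}^{\mathsf T},C_{2_{ii}}^{\mathsf T},B_{1_{ii}}^{\mathsf T},D_{21_{ii}}^{\mathsf T}\big).
\end{aligned}\tag{5}
$$

The first quadruple inherits R1–R3 from the global one. Indeed, R1 passes to submatrices, R2 passes to diagonal blocks, and a kernel vector in R3 would extend by zeros to a global kernel vector. We pad the gains with zeros as in [5]:

$$
F_i=E_{m_{\underline i}}F^iE_{n_{\underline i}}^{\mathsf T},\qquad L_i=\sum_{j\in\bar i}E_{n_j}L^jE_{p_j}^{\mathsf T}. \tag{6}
$$

Whatever controller is used, we can run the local Kalman filters alongside it:

$$
\dot{\hat x}_j=A_{jj}\hat x_j+B_{2_{jj}}u_j-L^je_j,\qquad e_j=y_j-C_{2_{jj}}\hat x_j. \tag{7}
$$

Subtracting (7) from (1) shows that the error $\varepsilon_j=x_j-\hat x_j$ obeys

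$$
\dot\varepsilon_j=(A_{jj}+L^jC_{2_{jj}})\varepsilon_j+(B_{1_{jj}}+L^jD_{21_{jj}})w_j,\qquad e_j=C_{2_{jj}}\varepsilon_j+D_{21_{jj}}w_j. \tag{8}
$$

So $\varepsilon_j$ and $e_j$ are outputs of a stable system that is driven by $w_j$ alone and does not involve the controller.

By *experiment $i$* we mean the closed loop with $w_j=0$ for all $j\ne i$. We write $\mathbf E_i$ for steady-state expectation in this experiment. The following identity takes the place of the Kim–Lall solution as our starting point.

**Lemma 3.** *Under Assumptions 1, 2.1, and 2.3, every admissible $\mathcal K$ satisfies*

$$
\mathcal J(\mathcal K)=\mathcal J_\star+\sum_{i=1}^N\mathbf E_i\|D_{12}(u-F_i\hat x)\|^2, \tag{9}
$$

*where*

$$
\mathcal J_\star=\sum_{i=1}^N\Big[\operatorname{tr}\big(B_{1_{\underline i i}}^{\mathsf T}X^iB_{1_{\underline i i}}\big)+\operatorname{tr}\big(D_{12}F_iE_{n_i}Y^iE_{n_i}^{\mathsf T}F_i^{\mathsf T}D_{12}^{\mathsf T}\big)\Big].
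$$

**Proof.** See Appendix A. ∎

The controller of Kashyap and Lessard makes all $N$ squares in (9) vanish.

**Theorem 4** (cf. [5, Thm. 4]). *Under Assumptions 1 and 2, the unique solution of (3) is*

$$
\mathcal K=\left[\begin{array}{c|c}\bar A+\bar L\bar C+\bar B\bar S_m\bar F\bar S_n^{-1}&-\bar L\bar{\mathbf 1}_p\\\hline \bar{\mathbf 1}_m^{\mathsf T}\bar F\bar S_n^{-1}&0\end{array}\right], \tag{10}
$$

*where*

$$
\begin{gathered}
\bar A=I_N\otimes A,\qquad \bar B=I_N\otimes B_2,\qquad \bar C=I_N\otimes C_2,\\
\bar F=\operatorname{blkdiag}(F_1,\dots,F_N),\qquad \bar L=\operatorname{blkdiag}(L_1,\dots,L_N),\\
\bar S_d=S\otimes I_d,\qquad \bar{\mathbf 1}_d=1_N\otimes I_d\qquad(d=n,m,p).
\end{gathered}
$$

*The optimal cost is $\mathcal J_\star$, and the closed-loop state matrix formed with this realization is Hurwitz.*

**Proof.** See Appendix B. ∎

**Remark 5.** Assumption 2.2 is used only once in the proof, to ensure that the modes introduced by zero-padding are stable. Section 5 gives a realization without these modes.

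Since $\bar A\bar S_n=\bar S_n\bar A$, $\bar B\bar S_m=\bar S_n\bar B$, and $\bar C\bar S_n=\bar S_p\bar C$, replacing the state $\xi$ of (10) by $\eta=\bar S_n^{-1}\xi$ gives the dual formula.

**Corollary 6** (cf. [5, Cor. 6]). *Under Assumptions 1 and 2, the solution of (3) is also realized by*

$$
\mathcal K=\left[\begin{array}{c|c}\bar A+\bar S_n^{-1}\bar L\bar S_p\bar C+\bar B\bar F&-\bar S_n^{-1}\bar L\bar{\mathbf 1}_p\\\hline \bar{\mathbf 1}_m^{\mathsf T}\bar F&0\end{array}\right].
$$

## 4 Interpreting the optimal controller

**State interpretation.** The first step of Appendix B shows that, in the coordinates $\eta$, the controller satisfies

$$
\dot\eta_j=(A+B_2F_j)\eta_j-E_{n_j}L^je_j,\qquad u=\sum_{j=1}^NF_j\eta_j. \tag{11}
$$

Summing over $j$ and comparing with (7) gives $\hat x=\sum_j\eta_j$. By (8), $\eta_j$ depends on $w_j$ alone. Thus $\eta_j$ is exactly the part of the Kalman estimate caused by $w_j$, and $\xi_k=\sum_{j\in\bar k}\eta_j$ is the part caused by the noises of the ancestors of $k$.

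**Relationship to posets.** The matrices $S$ and $S^{-1}$ are the zeta and Möbius matrices of the partial order defined by the DAG. Equation (11) is an output-feedback counterpart of the decoupling found by Shah and Parrilo [13]. The proof never needs the entries of $S^{-1}$. It uses only that a family of vectors is determined by its sums over ancestor sets.

## 5 Agent-level implementation

By (11), the blocks of $\eta_i$ outside $\underline i$ remain zero, so agent $i$ need only store $\eta_{i,\underline i}$. Substituting $\hat x_i=\sum_{j\in\bar i}\eta_{j,i}$ gives

$$
\begin{aligned}
\dot\eta_{i,\underline i}&=\big(A_{\underline i\,\underline i}+B_{2_{\underline i\,\underline i}}F^i\big)\eta_{i,\underline i}-E_{n_{\underline i}}^{\mathsf T}E_{n_i}L^i\Big(y_i-C_{2_{ii}}\sum_{j\in\bar i}\eta_{j,i}\Big),\\
u_i&=\sum_{j\in\bar i}E_{m_i}^{\mathsf T}E_{m_{\underline j}}F^j\eta_{j,\underline j}.
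\end{aligned}\tag{12}
$$

This recovers the delay-free implementation in [6, Cor. 3]. It has $\sum_i\sum_{l\in\underline i}n_l$ states, as do the reduced realizations in [5].

**Unstable agents.** The realization (12) is stabilizing even without Assumption 2.2. To see this, set $w=0$ and take any initial state. By (12), the sum $\sum_{j\in\bar i}\eta_{j,i}$ solves the filter equation (7), so its difference from $x_i$ tends to zero by (8). The last term in the first line of (12) therefore tends to zero. So do all the $\eta_{i,\underline i}$, and hence $x$. By Remark 5, (12) is thus the unique solution of (3) under Assumptions 1, 2.1, and 2.3 alone. We claim no priority for this extension; compare [7].

## 6 Conclusions

We have proved the Kashyap–Lessard formula directly, under its original assumptions. Each noise source imposes a classical LQG lower bound on the agents it can reach, and the formula meets these bounds simultaneously. The graph enters only through transitivity and the unit triangular form of its adjacency matrix.

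## A Proof of Lemma 3

A squared $\mathcal H_2$ norm is additive over block columns, so $\mathcal J(\mathcal K)=\sum_i\mathbf E_i\|z\|^2$. Fix $i$ and work in experiment $i$.

**Step 1: only the descendants move.** Let $r=[N]\setminus\underline i$. By transitivity, all ancestors of a node in $r$ lie in $r$, so $u_r=\mathcal K_{rr}y_r$. Since $w_r=0$, we also have $y_r=\mathcal G_{rr}u_r$. The transfer matrix $I-\mathcal K_{rr}\mathcal G_{rr}$ equals $I$ at infinity and is therefore invertible. Hence $u_r=0$, and $x_r=0$ by (1).

**Step 2: complete the square.** Write $\dot x_{\underline i}=f+B_{1_{\underline i i}}w_i$, where $f=A_{\underline i\,\underline i}x_{\underline i}+B_{2_{\underline i\,\underline i}}u_{\underline i}$. By Step 1, R1, and the Riccati equation (4) for $X^i$,

$$
\|z\|^2+2x_{\underline i}^{\mathsf T}X^if=\|D_{12}(u-F_ix)\|^2 .
$$

The $x_{\underline i}$ block of the closed-loop Lyapunov equation reads $\mathbf E_i[fx_{\underline i}^{\mathsf T}+x_{\underline i}f^{\mathsf T}]+B_{1_{\underline i i}}B_{1_{\underline i i}}^{\mathsf T}=0$. Multiplying it by $X^i$ and taking the trace evaluates the mean of the second term above, and we obtain

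$$
\mathbf E_i\|z\|^2=\operatorname{tr}\big(B_{1_{\underline i i}}^{\mathsf T}X^iB_{1_{\underline i i}}\big)+\mathbf E_i\|D_{12}(u-F_ix)\|^2. \tag{13}
$$

**Step 3: split off the estimation error.** By (8), $\varepsilon_j=0$ and $e_j=0$ for $j\neq i$. Therefore

$$
u-F_ix=(u-F_i\hat x)-F_iE_{n_i}\varepsilon_i. \tag{14}
$$

We check the usual Kalman filter property: in steady state, $\varepsilon_i$ has covariance $Y^i$ and is uncorrelated with $\hat x$ and $u$. Put $C=C_{2_{ii}}$, $D=D_{21_{ii}}$, $A_L=A_{ii}+L^iC$, and $B_L=B_{1_{ii}}+L^iD$. Using R1, the equations (4) for $Y^i$ and $L^i$ become

$$
A_LY^i+Y^iA_L^{\mathsf T}+B_LB_L^{\mathsf T}=0,\qquad Y^iC^{\mathsf T}+B_LD^{\mathsf T}=0. \tag{15}
$$

The first is the Lyapunov equation of (8), so $\mathbf E_i[\varepsilon_i\varepsilon_i^{\mathsf T}]=Y^i$.

Let $\dot x_K=A_Kx_K+B_Ky$, $u=C_Kx_K$ be a stabilizing realization of $\mathcal K$, and let $\zeta=(\hat x,x_K)$. Since $y=C_2\hat x+E_{p_i}e_i$,

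$$
\dot\zeta=M\zeta+H(C\varepsilon_i+Dw_i),\qquad
M=\begin{bmatrix}A&B_2C_K\\B_KC_2&A_K\end{bmatrix},\quad
H=\begin{bmatrix}-E_{n_i}L^i\\B_KE_{p_i}\end{bmatrix}.
$$

Here $M$ is the closed-loop state matrix, so it is Hurwitz. For $Z=\mathbf E_i[\varepsilon_i\zeta^{\mathsf T}]$, the off-diagonal block of the Lyapunov equation of $(\varepsilon_i,\zeta)$ is

$$
A_LZ+ZM^{\mathsf T}+(Y^iC^{\mathsf T}+B_LD^{\mathsf T})H^{\mathsf T}=0 .
$$

The last term vanishes by (15), so $Z=0$.

The two terms on the right of (14) are thus uncorrelated. Substituting (14) into (13) and summing over $i$ gives (9). ∎

## B Proof of Theorem 4

Let $\xi=(\xi_1,\dots,\xi_N)$ be the state of (10), and put $\eta=\bar S_n^{-1}\xi$, so that $\xi_k=\sum_{j\in\bar k}\eta_j$. The output equation of (10) is $u=\sum_jF_j\eta_j$, and the $k$-th block row of its state equation is

$$
\sum_{j\in\bar k}\big[\dot\eta_j-(A+B_2F_j)\eta_j\big]=-\sum_{j\in\bar k}E_{n_j}L^j\big(y_j-C_{2_{jj}}\xi_{k,j}\big). \tag{16}
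$$

**Step 1: each agent runs its ancestors' filters.** Let $l\in\bar k$. By (6), the $l$-th block of $F_j\eta_j$ vanishes unless $j\in\bar l$. Since $\bar l\subseteq\bar k$, the $l$-th block of $\sum_{j\in\bar k}F_j\eta_j$ equals $u_l$. The $l$-th block of (16) is therefore

$$
\dot\xi_{k,l}=A_{ll}\xi_{k,l}+B_{2_{ll}}u_l-L^l\big(y_l-C_{2_{ll}}\xi_{k,l}\big), \tag{17}
$$

which is the filter equation (7). Starting from rest, we get $\xi_{k,l}=\hat x_l$, so the right side of (16) is $-\sum_{j\in\bar k}E_{n_j}L^je_j$. On both sides of (16), the summands are now independent of $k$. Since $S$ is invertible, they agree term by term:

$$
\dot\eta_j=(A+B_2F_j)\eta_j-E_{n_j}L^je_j\qquad(j\in[N]).
$$

This proves (11).

**Step 2: admissibility.** The controller is strictly proper. Equation (16) involves $\eta_j$ and $y_j$ only for $j\in\bar k$. By induction on $k$ and transitivity, $\eta_k$ is determined by $y_{\bar k}$. The same holds for $u_k$, which involves only the $\eta_j$ with $j\in\bar k$. Thus $\mathcal K$ has the required sparsity.

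For stability, set $w=0$ and let the initial state $(x,\xi)$ be arbitrary. For $l\in\bar k$, equation (17) shows that $x_l-\xi_{k,l}$ solves the unforced error equation (8), so it tends to zero. Hence the right side of (16) tends to zero for every $k$. Inverting $S$ gives $\dot\eta_j-(A+B_2F_j)\eta_j\to0$ for every $j$.

Up to a permutation, $A+B_2F_j$ is the direct sum of $A_{\underline j\,\underline j}+B_{2_{\underline j\,\underline j}}F^j$ and the $A_{ll}$ with $l\notin\underline j$. It is Hurwitz by (5) and Assumption 2.2. Therefore $\eta\to0$, $\xi\to0$, and $x_l=(x_l-\xi_{l,l})+\xi_{l,l}\to0$. The closed-loop state matrix is thus Hurwitz.

**Step 3: optimality.** In experiment $i$, we have $e_j=0$ for $j\ne i$ by (8), so $\eta_j=0$ for $j\neq i$ by (11). What remains of (11) is

$$
u=F_i\eta_i,\qquad \dot\eta_i=A\eta_i+B_2u-E_{n_i}L^ie_i .
$$

By (7), $\hat x$ solves the same differential equation, so $\eta_i=\hat x$ and $u=F_i\hat x$. Every square in (9) vanishes, and $\mathcal K$ attains the lower bound $\mathcal J_\star$.

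**Step 4: uniqueness.** By (9) and R1, any minimizer has $u=F_i\hat x$ in experiment $i$. Together with (7) and (8), this determines the map $w_i\mapsto u$ for each $i$. All minimizers therefore share the map $w\mapsto u$, which is $\mathcal Q\mathcal W$ with $\mathcal Q=\mathcal K(I-\mathcal G\mathcal K)^{-1}$. Since $\mathcal W(\infty)=D_{21}$ has full row rank, this determines $\mathcal Q$, and hence $\mathcal K=(I+\mathcal Q\mathcal G)^{-1}\mathcal Q$. ∎
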